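\documentclass{scrartcl}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\bbbn}{\mathbb{N}}
\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\Idx}{\mathcal{I}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\level}{\operatorname{level}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}{\emph{Proof.}}{\hfill $\Box$\medskip}

\begin{document}
\title{Adaptive $\Hs^2$-inversion yields communication-optimal
  multilevel solvers on uniform quadtrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
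Multigrid and fast multipole methods move data in the same way: between
neighbouring cells and between consecutive levels of a hierarchy.
We ask how many such steps are needed to solve a given linear system, and
whether a good solver can be found from the matrix alone.

We consider invertible $n\times n$ $\Hs^2$-matrices on uniform quadtrees
($d=2$) and octrees ($d=3$) with condition number at most $\kappa$.
Solvers may be nonlinear, randomized and tailored to the matrix.
Their messages hold $w$ words of logarithmic length, where $w$ is at least
the rank and the leaf size.
We prove that if any solver reaches the accuracy $1/(n\kappa)$ with $T$ steps
per level, then the inverse has numerical farfield rank $\Os(wT^d)$.
A deterministic algorithm, which knows $\kappa$ but not this solver,
constructs an approximate inverse of rank $K=\Os(wT^d)$ in $\Os(nK^2)$
operations of exact arithmetic.
Applying it gives the same accuracy with $\Os(T^{d/2})$ steps per level.

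For $d=2$, the number of communication steps of the solve phase is therefore
optimal up to a constant factor for every individual matrix.
For $d=3$, it is bounded by a constant times the power $3/2$ of the optimum.
\end{abstract}

% ============================================================
\section{Introduction}

Many fast solvers for discretized differential and integral equations work
on a hierarchy of cells.
Multigrid methods do so by design, and their coarse spaces and smoothers
have to be adapted to the equation.
\emph{$\Hs^2$-matrices} \cite{HAKHSA00,BO10}, the algebraic form of the fast
multipole method \cite{GRRO87}, promise a different route: approximate the
inverse by general-purpose matrix arithmetic and leave the choice of the
coarse spaces to the algorithm.
It is natural to ask what we lose by taking this route.
Are there matrices for which an ingenious multilevel method is fast, while
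$\Hs^2$-matrices fail?

The approximability of inverses has mostly been studied one equation at a
time, using interior regularity \cite{BEHA03,BO10a,FAMEPR13a,FAMEPR13b}.
These results show that an approximation exists, but not that the usual
algorithms find it.
For symmetric elliptic problems there are specialized constructions with
provably almost linear cost \cite{OW17,SCOW21}.

On the algebraic side, B\"orm and Reimer \cite{BORE14} invert and factorize
$\Hs^2$-matrices of dimension $n$ in $\Os(nk^2\log n)$ operations, where $k$
bounds the ranks encountered.
Elimination schemes \cite{MIHODAYI17,MAJI18,LICHDELI26} have linear
complexity as long as their fill-in can be compressed.
B\"orm \cite{BO23,BO24} multiplies $\Hs^2$-matrices adaptively in linear
complexity by means of \emph{induced cluster bases}, and \cite{BO23} closes
with the hope that these ideas will lead to efficient solvers.

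This article uses induced bases to construct a solver and compares it with
\emph{all} other multilevel solvers for the same matrix.
We work on a uniform quadtree or octree, $d\in\{2,3\}$, and call an algorithm
multilevel if it exchanges messages of bounded size between neighbouring
cells and between parents and children.
Its cost, called its \emph{length}, is the largest number of communication
steps on any level.
Local computations and preprocessing of the matrix are free, so
Krylov acceleration, randomization and learned components are permitted.

Let $A$ be an invertible $\Hs^2$-matrix, e.g., a sparse matrix with local
couplings, with condition number at most $\kappa$.
Let a message hold $w$ words of logarithmic length, with $w$ at least the
rank and the leaf size.
Let $T$ be the smallest length of a multilevel algorithm that solves $Ax=b$
with accuracy $\epsilon\leq 1/(n\kappa)$.
Our main result, Theorem~\ref{th:optimal}, states that one deterministic
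algorithm, given only $A$, $\kappa$ and $\epsilon$, constructs a solver of the
same accuracy and of length $\Os(T^{d/2})$ in $\Os(nw^2T^{2d})$ operations of
exact arithmetic.
In two dimensions this length is optimal up to a constant factor,
\emph{for every matrix}, and we find $T\sim\sqrt{1+r/w}$, where $r$ is the
numerical farfield rank of $A^{-1}$.
In two and three dimensions, the mere existence of a solver of
polylogarithmic length and message size implies that our algorithm inverts
$A$ in almost linear time.
We do not require symmetry, definiteness or an underlying differential
equation.

The proof has three parts.
A short solver forces $A^{-1}$ to have low farfield ranks.
An inverse with low farfield ranks can be computed in linear complexity,
without any assumption on Schur complements or other intermediate results.
Finally, the result can be applied with a length proportional to the
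square root of its rank.

Several ingredients go back to earlier work.
Our machine is essentially the pyramid computer.
Miller and Stout \cite{MIST87} proved square-root lower bounds for moving data
across the two-dimensional pyramid and used its intermediate levels for
matrix operations.
Lemmas~\ref{le:crossing} and \ref{le:evaluation} adapt these ideas.
Bounding communication by ranks and by packing arguments is classical
\cite{AB80,TSLU87}.
Sources with localized responses are the basis of the super-localized
orthogonal decomposition \cite{HAPE23,GAMOPEZI24}, and nested orthogonal
splittings appear in \cite{TAWH03} and in the recovery algorithm of
\cite{YE26}.
The new step in our inversion algorithm is to search for the responses in
iterated induced bases, where the errors of all finer levels enter only
quadratically.
This ties the computed ranks to those of the exact inverse.

The closest optimality result known to us concerns distributed solvers for
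graph Laplacians \cite{ANLEHAZUGO22}.
It holds for every network, up to a factor $n^{o(1)}$, with the worst case
taken over the matrices on that network.
Here the network is fixed and the comparison is made for each matrix
separately.

% ============================================================
\section{\texorpdfstring{$\Hs^2$-matrices}{H2-matrices}}

Let $d\in\{2,3\}$ and $p,k\in\bbbn$.
For $\ell\in\{0,\ldots,p\}$, let $\ct_\ell$ be the set of closed dyadic
subcubes of $[0,1]^d$ with side length $2^{-\ell}$.
These cubes are called \emph{clusters}, and they form a tree $\ct$ with leaves
$\ct_p$.
Every leaf owns $k$ indices, so the index set $\Idx$ has $n=k2^{dp}$ elements.
Leaves with fewer unknowns can be filled up by adding an identity block to the
matrix.
We write $\hat t$ for the set of indices owned by the leaves below $t$ and
$\Pi_t\in\bbbr^{\Idx\times\Idx}$ for the coordinate projection onto $\hat t$.

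Two clusters on the same level are \emph{neighbours} if they intersect.
The set $N(t)$ of neighbours of $t$ contains $t$ and has at most $3^d$
elements.
The projections onto the nearfield and the farfield of $t$ are
\begin{align*}
  \Pi_{N(t)} &:= \sum_{s\in N(t)} \Pi_s, &
  \Pi_{F(t)} &:= I - \Pi_{N(t)}.
\end{align*}
A pair $(t,s)$ of clusters on the same level is an \emph{admissible block} if
$t$ and $s$ are not neighbours, but their parents are.
The admissible blocks and the pairs of neighbouring leaves give a partition of
$\Idx\times\Idx$.

\begin{definition}[Cluster basis]
A \emph{cluster basis} of rank $K$ is a family $(V_t)_{t\in\ct}$ of matrices
$V_t=\Pi_tV_t$ with at most $K$ columns such that $\Pi_{t'}V_t=V_{t'}E_{t'}$
holds with a \emph{transfer matrix} $E_{t'}$ whenever $t'$ is a child of $t$.
It is \emph{isometric} if $V_t^*V_t=I$ for all $t$.
\end{definition}

\begin{definition}[$\Hs^2$-matrix]
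A matrix $G\in\bbbr^{\Idx\times\Idx}$ is an \emph{$\Hs^2$-matrix of rank $K$}
if there are cluster bases $V$ and $W$ of rank $K$ and \emph{coupling matrices}
$S_{ts}$ with
\begin{equation}\label{eq:vsw}
  \Pi_t G \Pi_s = V_t S_{ts} W_s^*
\end{equation}
for all admissible blocks $(t,s)$.
It is stored by its leaf bases, transfer matrices, coupling matrices and the
blocks of neighbouring leaves.
\end{definition}

Using the transfer matrices, (\ref{eq:vsw}) extends to all pairs on the same
level that are not neighbours.
For $K\geq k$, the bases can be made isometric in $\Os(nK^2)$ operations
without changing $G$ \cite[Chapter~5.4]{BO10}.

\begin{definition}[Farfield rank]
For $\theta\geq0$, let $r(G,\theta)$ be the largest number of singular values
greater than $\theta$ of any of the matrices $\Pi_{F(t)}G\Pi_t$ and
$\Pi_tG\Pi_{F(t)}$, $t\in\ct$.
\end{definition}

We denote the Euclidean and the spectral norm by $\|\cdot\|$.
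If $\|G-\widetilde G\|\leq\theta$ holds for an $\Hs^2$-matrix $\widetilde G$ of
rank $K$, we have $r(G,\theta)\leq K$.
Conversely, every $G$ is an $\Hs^2$-matrix of rank $r(G,0)$:
bases of the ranges of $\Pi_tG\Pi_{F(t)}$ and $\Pi_tG^*\Pi_{F(t)}$ are nested,
because the farfield of a child contains that of its parent.

Throughout, $C$ and the constants in $\Os(\cdot)$ depend only on $d$ unless
stated otherwise, and $a\sim b$ means $a\leq Cb$ and $b\leq Ca$.
Operations are counted in exact arithmetic, and the singular value
decomposition of an $m\times m$ matrix counts as $\Os(m^3)$ operations, as in
\cite{BO23}.

% ============================================================
\section{Multilevel algorithms and long products}

We attach a processor to every cluster.
We fix a \emph{bandwidth} $w\geq k$ and a \emph{word length} $\lambda\in\bbbn$
with $2^\lambda\geq n$.

\begin{definition}[Multilevel algorithm]
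A \emph{multilevel algorithm} maps an input $b\in\bbbr^\Idx$ to an output
$x\in\bbbr^\Idx$ as follows.
\begin{itemize}
  \item Initially, every leaf $t$ knows $\Pi_tb$, and all processors know a
    common finite random string that is independent of $b$.
  \item A fixed sequence of \emph{steps} is carried out, each belonging to one
    level.
    In a step, every processor on this level sends a message of $w\lambda$
    bits to each of its neighbours, to each of its children and to its parent.
  \item At the end, every leaf $t$ produces $\Pi_tx$.
\end{itemize}
Messages and outputs are arbitrary functions of what the processor knew
initially and has received so far.
The \emph{length} is the smallest integer $T\geq1$ such that no level has more
than $T$ steps.

A \emph{linear multilevel algorithm} is defined in the same way, but without
randomness, with messages in $\bbbr^w$, and with linear functions.
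\end{definition}

An $\Hs^2$-matrix of rank $w$ is applied to a vector by a linear algorithm of
length $\Os(1)$, namely by the usual forward, coupling, backward and nearfield
phases.
The same holds for a multigrid V-cycle with $\Os(w)$ unknowns per cluster,
local stencils and grid transfers, and a bounded number of Jacobi or multicolour
Gauss--Seidel steps.
Forming a rounded inner product and announcing it to all processors also has
length $\Os(1)$.

The length measures parallel communication time.
An algorithm in which all levels work simultaneously for $T$ rounds has length
at most $T$, and an algorithm of length $T$ needs at most $(p+1)T$ rounds.

On fine levels information travels slowly, and on coarse levels there are few
connections.
The next lemma balances these two effects.

\begin{lemma}[Crossing messages]
\label{le:crossing}
Consider a multilevel algorithm, linear or not, of length $T$, and let
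$t\in\ct$.
There is a list of at most $CT^d$ messages, specified by step, sender and
receiver, with the following property:
for a fixed random string and inputs with $b=\Pi_tb$, the contents of these
messages determine $\Pi_{F(t)}x$.
The same holds with $\Pi_t$ and $\Pi_{F(t)}$ exchanged.
\end{lemma}
\begin{proof}
Let $t\in\ct_\ell$, $h:=2^{-\ell}$ and $J:=\ell+1+\lceil\log_2T\rceil$.
We denote the centre of a cluster $a$ by $c_a$ and let
\begin{equation*}
  \mathcal{B}(\varrho) := \{ a\in\ct\ :\ \level(a)\geq\ell,\
     \|c_a-c_t\|_\infty\leq\varrho \}.
\end{equation*}
Let $\delta_i$ be the sum of $2^{-j}$ over those of the first $i$ steps whose
level $j$ satisfies $j\geq J$.
We have $0\leq\delta_i\leq 2T2^{-J}\leq h$.
We define decreasing sets of processors by
\begin{align*}
  \mathcal{S}_i &:= \ct\setminus\mathcal{B}(h/2+\delta_i) &
  &\text{or} &
  \mathcal{S}_i &:= \mathcal{B}(3h/2-\delta_i)
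\end{align*}
for the first and the second statement, respectively.
In both cases the leaves in $\mathcal{S}_0$ have the input zero, and the leaves
whose output we want to determine belong to all $\mathcal{S}_i$.

We put a message of step $i$ on the list if its receiver is in $\mathcal{S}_i$
and its sender is not in $\mathcal{S}_{i-1}$.
By induction, the listed messages determine everything that the processors in
$\mathcal{S}_i$ know after step $i$.
It remains to count them.

In a step on level $j$, the centres of a sender and its receivers have a
maximum-norm distance of at most $2^{-j}$.
If $j\geq J$, all these processors have level at least $\ell$ and the radius
moves by $2^{-j}$, so no message is listed.

If $j<J$, the radius $\varrho\leq3h/2$ does not change, and a listed message has
exactly one end in $\mathcal{B}(\varrho)$.
There is no such message for $j<\ell-1$, and there are $\Os(1)$ for
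$j\in\{\ell-1,\ell\}$.
For $j>\ell$, the sender $a$ satisfies
$|\,\|c_a-c_t\|_\infty-\varrho\,|\leq2^{-j}$, which leaves
$\Os(2^{(j-\ell)(d-1)})$ possibilities.
Since $d\geq2$ and $2^{J-\ell}\leq4T$, the total is at most
\begin{equation*}
  CT\sum_{j=\ell-1}^{J-1}2^{(j-\ell)(d-1)} \leq C'T^d.
\end{equation*}
\end{proof}

Each exact multiplication in \cite{BO23} may enlarge the induced bases by a
constant factor.
The lemma gives the true growth of the rank in long products.

\begin{corollary}[Long products]
\label{co:products}
The matrix $G$ of a linear multilevel algorithm of length $T$ is an
$\Hs^2$-matrix of rank $CwT^d$.
In particular, a product of $m$ $\Hs^2$-matrices of rank $k$ is an
$\Hs^2$-matrix of rank $Ckm^d$, and this order cannot be improved.
\end{corollary}
\begin{proof}
The listed messages depend linearly on $b$, so they vanish on a subspace of
codimension at most $CwT^d$.
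On this subspace, the part of the output that they determine is the same as for
$b=0$.
Hence $r(G,0)\leq CwT^d$.
For the product we take $w=k$ and $T=\Os(m)$.

Let $X$ move the entries of every leaf to its right neighbour, if there is one.
This is an $\Hs^2$-matrix without farfield.
If $m$ is a power of two with $2\leq m\leq2^{p-1}$, then $X^m$ maps a cluster at
the left boundary that is $m/2$ leaves wide isometrically into its farfield.
Therefore $r(X^m,0)\geq k(m/2)^d$.
\end{proof}

% ============================================================
\section{Parallel evaluation}

If the rank $K$ is much larger than $w$, the usual matrix-vector multiplication
has a length of about $K/w$.
We can do better by letting the descendants of a cluster share its work.

\begin{lemma}[Dense products]
\label{le:dense}
Consider a cube of $m^d$ processors on one level, where $m$ is a power of two,
and a matrix $M$.
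Assume that every processor holds at most $w$ entries of a vector $x$ and is to
obtain at most $w$ entries of $Mx$.
With messages in $\bbbr^w$, this takes $\Os(m^{d/2})$ steps inside the cube.
Every transmitted number is an entry of $x$ or a partial sum of an entry of
$Mx$.
\end{lemma}
\begin{proof}
We call $w$ numbers a packet and use two operations on a path of $g$ processors.
If each of them holds $h$ packets, pipelining in both directions lets every
processor \emph{collect} all packets in $gh$ steps.
If each holds $h$ packets for every processor of the path, we can run this
schedule backwards, adding instead of copying, so that every processor
\emph{accumulates} the sum of the contributions intended for it.

Let $d=2$ and number the processors by $(i_1,i_2)$.
The processors with the same $i_1$ collect their entries of $x$.
Processor $(i_1,i_2)$ computes the contribution of these entries to the results
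of all processors $(i_1',i_2)$.
The contributions are accumulated along the lines with fixed $i_2$.
This takes $2m$ steps.

Let $d=3$ and split the range of the third coordinate into segments of length
$e$, where $e$ is the power of two with $\sqrt m\leq e<2\sqrt m$.
The $em$ processors with the same $i_1$ and the same segment form a rectangle,
and they collect their entries along a path through this rectangle.
Processor $(i_1,i_2,i_3)$ computes the contribution of these entries to the
results of all $(i_1',i_2,i_3')$ with $i_3'\equiv i_3$ modulo $e$.
We accumulate along the lines in the first direction and then collect along the
lines in the third direction, in both cases with $h=m/e$.
Now every processor has one contribution to its result from each segment and
adds them.
This takes $em+2m^2/e=\Os(m^{3/2})$ steps.
\end{proof}

\begin{lemma}[Evaluation]
\label{le:evaluation}
Let $G$ be an $\Hs^2$-matrix of rank $K\geq k$ with $\|G\|\leq1$, and let
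$c\geq1$.
There is a deterministic multilevel algorithm of length $\Os(\sqrt{1+K/w})$
whose output satisfies $\|x-Gb\|\leq2^{-c\lambda}$ for all $\|b\|\leq1$.
The constant depends on $c$ and $d$.
The matrices used by this algorithm can be prepared in $\Os(nK^2)$ operations.
\end{lemma}
\begin{proof}
We make the bases isometric, so we may assume $K\leq n$.
Let $j\geq0$ be minimal with $w2^{dj}\geq K$.
Then $j\leq p$, and $m:=2^j$ satisfies $m^{d/2}\leq C\sqrt{1+K/w}$.

We regard $q:=p-j$ as the leaf level of the representation, i.e., we form $V_t$,
$W_t$ and $\Pi_tG\Pi_{N(t)}$ explicitly for $t\in\ct_q$.
If $j>0$, doing so level by level takes
$\Os(n(k2^{dj})^2)\subseteq\Os(nK^2)$ operations.
For $t\in\ct_\ell$ with $\ell\leq q$, the coefficient vectors
\begin{align*}
  \hat b_t &:= W_t^*b, & \hat x_t &:= V_t^*G\Pi_{F(t)}b
\end{align*}
are spread over the $m^d$ descendants of $t$ on level $\ell+j$, with at most $w$
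entries each.
We compute $\hat b_t$ directly on level $q$, start with $\hat x_t=0$ at the root,
and use
\begin{align*}
  \hat b_t &= \sum_{t'\text{ child of }t}(W_t^*W_{t'})\hat b_{t'}, &
  \hat x_{t'} &= (V_{t'}^*V_t)\hat x_t
     + \sum_{(t',s)\text{ admissible}} S_{t's}\hat b_s.
\end{align*}
The result is $\Pi_tGb=V_t\hat x_t+\Pi_tG\Pi_{N(t)}b$ for $t\in\ct_q$.

Each of these products is covered by Lemma~\ref{le:dense}.
A transfer between $t\in\ct_\ell$ and its children uses the cube of side $2m$
below $t$ on level $\ell+j+1$, together with one exchange between each processor
on level $\ell+j$ and its first child.
The coupling or nearfield sum of a cluster on level $\ell$ involves only clusters
in a cube of $\min\{8,2^\ell\}^d$ clusters containing it, and it uses their
descendants on level $\ell+j$.
The cube of one cluster overlaps those of only $\Os(1)$ others, so we can treat
them in $\Os(1)$ groups of disjoint cubes.
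Every level is therefore used for $\Os(1)$ groups of products, and the length is
$\Os(m^{d/2})$.

It remains to round the messages.
The bases are isometric, so all matrices and vectors in these products have norm
at most one, and the same bound holds for all transmitted numbers.
The forward and backward transformations do not increase norms, and the coupling
or nearfield part of one level has norm $\Os(1)$.
A single rounding error $\eta$ therefore changes the output and every later number
by at most $C(p+1)\eta\leq Cn\eta$.
There are at most $Cn^3$ roundings, since each of the $p+1\leq n$ levels has
$\Os(n)$ vector entries with $\Os(n)$ partial sums each.
Because of $n\leq2^\lambda$, fixed-point numbers with $\Os(c\lambda)$ bits give the
required accuracy without overflow.
To transmit them, we split every step into $\Os(c)$ steps.
\end{proof}

% ============================================================
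\section{Solvers and farfield ranks}

From now on, $A$ is an invertible $\Hs^2$-matrix of rank $k$, scaled such that
\begin{equation}\label{eq:setting}
  \|A\|\leq1, \qquad \|A^{-1}\|\leq\kappa.
\end{equation}
We fix an accuracy $\epsilon\in(0,1/2]$ and let
\begin{align}\label{eq:parameters}
  \lambda &:= \lceil\log_2(n\kappa/\epsilon)\rceil, &
  \theta &:= \frac{\epsilon}{4\cdot5^d(p+1)\kappa}, &
  r &:= r(A^{-1},\theta).
\end{align}
Since $p+1\leq n$ and $4\cdot5^d\leq2^9$, we have $\theta\geq2^{-10\lambda}$.

Iterative methods are analyzed in different norms, so we leave the choice to the
method.
We call a norm $\|\cdot\|_*$ \emph{permitted} if
$\|b\|\leq\|b\|_*\leq\kappa\|b\|$ holds for all $b$.
Applied to the residual, this covers its Euclidean norm, the Euclidean norm of the
error and, for symmetric positive definite $A$, the energy norm of the error.

\begin{definition}[Solver]
\label{de:solver}
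Let $\sigma\in[\epsilon,1/2]$.
A multilevel algorithm is a \emph{solver with factor $\sigma$} if there is a
permitted norm such that for every $b$ with $\|b\|_*\leq1$ the output satisfies
$\|b-Ax\|_*\leq\sigma$ with probability at least $1/2$.
We denote the smallest length of such a solver by $T(A,\sigma)$ and let
\begin{equation*}
  \mu_\sigma := \frac{\lambda}{\log_2(1/\sigma)} \geq 1.
\end{equation*}
\end{definition}

The minimum is taken for the given matrix, so all functions used by the processors
may depend on $A$ in an arbitrary way.

\begin{theorem}[Short solvers imply low ranks]
\label{th:lower}
For all $\sigma\in[\epsilon,1/2]$ we have
\begin{equation*}
  r \leq Cw\bigl(\mu_\sigma T(A,\sigma)\bigr)^d.
\end{equation*}
\end{theorem}
\begin{proof}
We first improve a solver of length $T:=T(A,\sigma)$ by iterative refinement.
Let $\gamma:=\sqrt\sigma$, $\eta:=2^{-17\lambda}$ and
$\nu:=\lceil34\mu_\sigma\rceil$.
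Then $\gamma^\nu\leq\eta$ and $\kappa\eta\leq\sigma/4$.
Given $b$ with $\|b\|\leq1$, we start with $b_0:=b/\kappa$.
For $i=0,\ldots,\nu-1$ we obtain $x_i$ by applying the solver to $b_i$ with a fresh
random string, compute an approximation $y_i$ of $Ax_i$, and let
$b_{i+1}:=(b_i-y_i)/\gamma$.

If $\|b_i\|_*\leq1$ holds and the solver succeeds, we have $\|x_i\|\leq2\kappa$.
Lemma~\ref{le:evaluation}, applied to $x_i/(2\kappa)$ with $c=19$, then ensures
$\|y_i-Ax_i\|\leq\eta$ with length $\Os(1)$, and we find
\begin{equation*}
  \|b_{i+1}\|_* \leq (\sigma+\kappa\eta)/\gamma \leq 5\gamma/4 \leq 1.
\end{equation*}
Hence all calls succeed with probability at least $2^{-\nu}$.
In this case $x:=\kappa\sum_{i<\nu}\gamma^ix_i$ satisfies
\begin{equation*}
  b-Ax = \kappa\Bigl(\gamma^\nu b_\nu+\sum_{i<\nu}\gamma^i(y_i-Ax_i)\Bigr),
\end{equation*}
and $\sum_i\gamma^i\leq4$ yields
\begin{equation}\label{eq:refined}
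  \|A^{-1}b-x\| \leq 5\kappa^2\eta \leq 2^{-12\lambda}.
\end{equation}
The refined algorithm has length at most $C\nu T$.

Now let $r\geq1$, and assume that $\Pi_{F(t)}A^{-1}\Pi_t$ has $r$ singular values
greater than $\theta$.
There is an $r$-dimensional space of vectors $b=\Pi_tb$ whose non-zero elements
satisfy $\|\Pi_{F(t)}A^{-1}b\|>\theta\|b\|$.
Let $\mathcal{P}$ be a maximal subset of its unit ball with pairwise distances at
least $2^{-\lambda}$.
The balls of radius $2^{-\lambda}$ around its points cover the unit ball, so
comparing volumes gives $\#\mathcal{P}\geq2^{\lambda r}$.

By averaging, we can fix the random strings such that (\ref{eq:refined}) holds for
at least $2^{\lambda r-\nu}$ inputs in $\mathcal{P}$.
Two different ones, $b$ and $b'$, satisfy
\begin{equation*}
  \|\Pi_{F(t)}A^{-1}(b-b')\| > \theta2^{-\lambda} \geq 2\cdot2^{-12\lambda},
\end{equation*}
so they lead to different outputs $\Pi_{F(t)}x$.
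By Lemma~\ref{le:crossing}, this part of the output is determined by at most
$Cw\lambda(\nu T)^d$ bits.
We conclude $\lambda r-\nu\leq Cw\lambda(\nu T)^d$, which implies the claim.

If the farfield rank is attained by $\Pi_tA^{-1}\Pi_{F(t)}$, we exchange the two
projections and use the second statement of Lemma~\ref{le:crossing}.
\end{proof}

% ============================================================
\section{Local solutions and induced bases}
\label{se:inversion}

We now construct an approximate inverse of rank $\Os(k+r)$.
The difficulty is that we know nothing about the submatrices or Schur complements of
$A$.
They may be singular or have large ranks.
In addition, the truncation errors of one level, amplified by $\kappa$, may look like
relevant information on the next level and inflate the ranks.

Until the proof of Theorem~\ref{th:inversion}, we assume that $A$ is symmetric, with
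one cluster basis $(V_{A,t})_{t\in\ct}$ for rows and columns.
The root does not appear in an admissible block, so we can let $V_{A,t}=0$ for the
root.
We use the same tolerance $\tau:=2\theta$ on all levels.

\paragraph*{Outline of the construction.}
We work from the leaves to the root and build an isometric cluster basis $V$.
For a leaf $t$, let $\widehat V_t$ consist of the unit vectors for $\hat t$.
Otherwise, let $\widehat V_t$ be the concatenation of the matrices $V_{t'}$ of the
children.
We will split the range of $\widehat V_t$ by choosing an orthonormal basis
$\begin{pmatrix}V_t&\Psi_t\end{pmatrix}$ such that the right-hand sides in $\Psi_t$
have \emph{local solutions} $Z_t$:
\begin{align}\label{eq:local}
  Z_t &= \Pi_{N(t)}Z_t, &
  V_{A,s}^*Z_t &= 0 \quad\text{for all } s\in N(t), &
  \|\Psi_t-AZ_t\| &\leq \tau.
\end{align}
The remaining right-hand sides $V_t$ are passed on to the parent.
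Once the levels $p,\ldots,\ell$ are complete, we define
\begin{align*}
  P_\ell &:= \sum_{t\in\ct_\ell}V_tV_t^*, &
  B_\ell &:= \sum_{\level(a)\geq\ell}\Psi_aZ_a^*, &
  R_\ell &:= I-P_\ell-B_\ell A.
\end{align*}
We also let $P_{p+1}:=I$, $B_{p+1}:=0$ and $R_{p+1}:=0$.
The ranges of the projections $P_\ell$ increase with $\ell$.
Neighbours have neighbouring parents, so (\ref{eq:local}) implies
\begin{align}\label{eq:Bsparse}
  \Pi_tB_\ell\Pi_s &= 0 & &\text{for all } t,s\in\ct_\ell,\ s\notin N(t).
\end{align}

\begin{lemma}[Residual]
\label{le:residual}
We have $\|R_\ell\|^2\leq5^d(p+1)\tau^2=\epsilon\theta/\kappa$.
\end{lemma}
\begin{proof}
The columns of all $\Psi_a$ with $\level(a)\geq\ell$ are an orthonormal basis of the
range of $I-P_\ell$.
Since $A$ is symmetric, this gives
\begin{equation*}
  R_\ell = \sum_{\level(a)\geq\ell}\Psi_a(\Psi_a-AZ_a)^*, \qquad
  \|R_\ell x\|^2 = \sum_{\level(a)\geq\ell}\|(\Psi_a-AZ_a)^*x\|^2.
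\end{equation*}
If $s\in N(a)$ and $s'$ is a cluster on the same level with $s'\notin N(s)$, then
(\ref{eq:vsw}) and (\ref{eq:local}) yield $\Pi_{s'}A\Pi_sZ_a=0$.
Hence $\Psi_a-AZ_a$ is supported in the neighbours of the neighbours of $a$.
Every index belongs to at most $5^d$ of these supports on each level.
\end{proof}

\paragraph*{Induced bases.}
We need small spaces in which to look for the matrices $Z_t$.
For $t\in\ct_\ell$ and $j\in\{0,1,2,3\}$, let
\begin{align}\label{eq:induced}
  \Ks_t^0 &:= \range V_t+\range V_{A,t}, &
  \Ks_t^{j+1} &:= \Ks_t^j+\sum_{s\in N(t)}
     \bigl(\Pi_tA\Ks_s^j+\Pi_tB_\ell\Ks_s^j\bigr).
\end{align}
This is the construction of the induced row basis \cite[Section~3]{BO23}, repeated
four times with the factors $A$ and $B_\ell$.
We write $\Ks^j(\ell):=\bigoplus_{t\in\ct_\ell}\Ks_t^j$ and let
$\Ks^j(p+1):=\bbbr^\Idx$.

\begin{lemma}[Induced bases]
\label{le:induced}
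The following statements hold.
\begin{enumerate}
  \item $A\Ks^j(\ell)+B_\ell\Ks^j(\ell)\subseteq\Ks^{j+1}(\ell)$ for $j\leq3$.
  \item $\Ks^j(\ell)\subseteq\Ks^j(\ell+1)$ for $j\leq4$ and $\ell\leq p$.
  \item $(I-R_\ell^2)A^{-1}v\in\Ks^3(\ell)$ for all $v\in\range P_\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first and third statements are trivial for $\ell=p+1$, so let $\ell\leq p$.
For $s\notin N(t)$, the range of $\Pi_tA\Pi_s$ is contained in that of $V_{A,t}$.
Together with (\ref{eq:Bsparse}), this proves the first statement.

The second holds for $j=0$ because $V$ and $V_A$ are cluster bases.
Assume that it holds for $j$.
The range of $B_\ell-B_{\ell+1}$ is spanned by columns of the matrices $\Psi_t$,
$t\in\ct_\ell$, so it lies in $\Ks^0(\ell+1)$.
By the first statement, $A$ and $B_\ell$ therefore map $\Ks^j(\ell)$ into
$\Ks^{j+1}(\ell+1)$.
The latter space is invariant under all $\Pi_t$ with $t\in\ct_\ell$, so it contains
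$\Ks^{j+1}(\ell)$.

For the third statement let $u:=A^{-1}v$.
We have $(I-R_\ell)u=P_\ell u+B_\ell v\in\Ks^1(\ell)$, and
$I+R_\ell=2I-P_\ell-B_\ell A$ maps $\Ks^1(\ell)$ into $\Ks^3(\ell)$.
\end{proof}

The third statement is the reason for iterating the construction.
The space $\Ks^1(\ell)$ would approximate $A^{-1}v$ only up to
$\kappa\|R_\ell\|\,\|v\|$, which may be far above the tolerance.
With the square, Lemma~\ref{le:residual} brings the error below it.

\paragraph*{Choice of the splitting.}
For $t\in\ct_\ell$ we use the trial space
\begin{equation*}
  \mathcal{Z}_t := \{ z\in\Pi_{N(t)}\Ks^3(\ell+1)\ :\
     V_{A,s}^*z=0 \text{ for all } s\in N(t) \}.
\end{equation*}
Let $\Gamma_t$ be the orthogonal projection onto $A\mathcal{Z}_t$, and let
\begin{equation}\label{eq:Mt}
  M_t := (I-\Gamma_t)\widehat V_t.
\end{equation}
We compute a full set of right singular vectors of $M_t$ and multiply them by
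$\widehat V_t$.
Those with singular values greater than $\tau$ give the columns of $V_t$, the others
give the columns of $\Psi_t$.
We define $Z_t$ as the matrix with columns in $\mathcal{Z}_t$ and
$AZ_t=\Gamma_t\Psi_t$.
Then (\ref{eq:local}) holds by construction.

\begin{lemma}[Ranks]
\label{le:ranks}
Every $V_t$ has at most $r+3^dk$ columns, and $P_0=0$.
We have $\dim\Ks_t^4\leq C(k+r)$ for all $t\in\ct$.
\end{lemma}
\begin{proof}
Let $t\in\ct_\ell$.
For $v\in\range\widehat V_t\subseteq\range P_{\ell+1}$, the vector
\begin{equation*}
  z(v) := \Pi_{N(t)}(I-R_{\ell+1}^2)A^{-1}v
\end{equation*}
depends linearly on $v$ and lies in $\Pi_{N(t)}\Ks^3(\ell+1)$ by
Lemma~\ref{le:induced}.
We impose two sets of linear conditions on $v$.
First, $V_{A,s}^*z(v)=0$ for all $s\in N(t)$.
Second, $v$ is orthogonal to the right singular vectors of $\Pi_{F(t)}A^{-1}\Pi_t$
with singular values greater than $\theta$.
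These are at most $3^dk+r$ conditions.
If they are satisfied, we have $z(v)\in\mathcal{Z}_t$, and (\ref{eq:setting}) and
Lemma~\ref{le:residual} give
\begin{equation*}
  \|v-Az(v)\| \leq \|A^{-1}v-z(v)\|
  \leq \|\Pi_{F(t)}A^{-1}v\|+\kappa\|R_{\ell+1}\|^2\|v\|
  \leq 2\theta\|v\|.
\end{equation*}
By the minimax principle, $M_t$ has at most $3^dk+r$ singular values greater than
$\tau$.
For the root both sets of conditions are void, so there are none.
Finally, each of the four steps in (\ref{eq:induced}) increases the largest dimension
on a level by a factor of at most $1+2\cdot3^d$.
\end{proof}

\begin{figure}
  \begin{quotation}
    \begin{tabbing}
      \textbf{procedure} invert($A$, $\tau$);\\
      \textbf{begin}\\
      \quad\= \textbf{for} $\ell=p,\ldots,0$ \textbf{do begin}\\
      \> \quad\= \textbf{for} $t\in\ct_\ell$ \textbf{do begin}\\
      \> \> \quad\= Set up $M_t$ as in (\ref{eq:Mt});\\
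      \> \> \> Split its right singular vectors at $\tau$ to obtain
               $V_t$ and $\Psi_t$;\\
      \> \> \> Find $Z_t$ in $\mathcal{Z}_t$ with $AZ_t=\Gamma_t\Psi_t$\\
      \> \> \textbf{end};\\
      \> \> \textbf{for} $j=0,\ldots,4$ \textbf{do}
            construct $\Ks_t^j$ for all $t\in\ct_\ell$ by (\ref{eq:induced})\\
      \> \textbf{end};\\
      \> Compute the coupling matrices of $X=B_0^*$ by (\ref{eq:coupling})\\
      \textbf{end}
    \end{tabbing}
  \end{quotation}
  \caption{Adaptive inversion of a symmetric $\Hs^2$-matrix}
  \label{fi:invert}
\end{figure}

The procedure is summarized in Figure~\ref{fi:invert}.
We still have to show that it can be carried out with small matrices only.

\begin{theorem}[Inversion]
\label{th:inversion}
Let $A$ be an $\Hs^2$-matrix of rank $k$ satisfying (\ref{eq:setting}), not
necessarily symmetric, and let $r$ be given by (\ref{eq:parameters}).
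From $A$, $\kappa$ and $\epsilon$, we can compute an $\Hs^2$-matrix $X$ of rank
$K=C(k+r)$ with
\begin{equation*}
  \|I-AX\| \leq \epsilon/2
\end{equation*}
deterministically in $\Os(nK^2)$ operations.
\end{theorem}
\begin{proof}
Let $A$ be symmetric and $X:=B_0^*$.
Since $P_0=0$, we have $I-AX=R_0^*$, and Lemma~\ref{le:residual} gives
$\|R_0\|^2\leq\epsilon\theta/\kappa\leq\epsilon^2/4$.

\emph{Stored quantities.}
Let $Q_t$ be an orthonormal basis of $\Ks_t^4$.
By Lemmas~\ref{le:induced} and \ref{le:ranks}, this is a cluster basis of rank $K$.
We define $\widehat Q_t$ from $Q$ in the same way as $\widehat V_t$ from $V$.
After completing level $\ell$, we keep for all $t\in\ct_\ell$
\begin{itemize}
  \item the matrix $\widehat Q_t^*Q_t$, which contains the transfer matrices or the
    leaf basis,
  \item the coefficients of $V_t$, $V_{A,t}$ and an orthonormal basis of $\Ks_t^3$
    with respect to $Q_t$,
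  \item the matrices $Q_t^*AQ_s$ and $Q_t^*B_\ell Q_s$ for $s\in N(t)$,
  \item the matrices $\widehat Q_t^*\Psi_t$ and $\widehat Q_s^*Z_t$ for $s\in N(t)$.
\end{itemize}

\emph{Treatment of level $\ell$.}
For $t\in\ct_\ell$ and $s\in N(t)$ we assemble $\widehat Q_t^*A\widehat Q_s$ and
$\widehat Q_t^*B_{\ell+1}\widehat Q_s$.
For leaves, these are a nearfield block of $A$ and zero.
Otherwise, consider children $t'$ and $s'$.
If they are neighbours, their blocks have been kept.
If not, $(t',s')$ is admissible, the block of $A$ is
$(Q_{t'}^*V_{A,t'})S_{A,t's'}(Q_{s'}^*V_{A,s'})^*$ with the coupling matrix
$S_{A,t's'}$ of $A$, and the block of $B_{\ell+1}$ vanishes.

For $z\in\mathcal{Z}_t$ we have $Az\in\Ks^4(\ell+1)$, so $Az$ is represented
\emph{exactly} by its coefficients $\widehat Q_{a}^*Az$, $a\in\ct_\ell$.
Because of the constraints in $\mathcal{Z}_t$, these are
\begin{equation*}
  \widehat Q_a^*Az = \sum_{s\in N(a)\cap N(t)}
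    (\widehat Q_a^*A\widehat Q_s)(\widehat Q_s^*z),
\end{equation*}
and they vanish for all but $5^d$ clusters $a$.
The coefficients of $\widehat V_t$ and $V_{A,s}$ are available from the children, or
directly for leaves.
Hence we can compute $\mathcal{Z}_t$, $M_t$, $V_t$, $\Psi_t$ and $Z_t$ in these
orthonormal coordinates.
Next we form
\begin{equation*}
  \widehat Q_t^*B_\ell\widehat Q_s = \widehat Q_t^*B_{\ell+1}\widehat Q_s
    + (\widehat Q_t^*\Psi_t)(\widehat Q_s^*Z_t)^*.
\end{equation*}
All spaces in (\ref{eq:induced}) lie in $\Ks^4(\ell+1)$ by Lemma~\ref{le:induced}, so
this recurrence can also be evaluated exactly with the assembled matrices.
Orthonormalizing gives $\widehat Q_t^*Q_t$, and multiplying by this matrix gives the
remaining stored quantities.

\emph{Representation of the result.}
Let $t,s\in\ct_\ell$.
For $\level(a)<\ell$, the columns of $Z_a$ lie in $\Ks^4(\ell)$ and those of $\Psi_a$
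in the range of $P_\ell$.
Therefore there is a matrix $S_{ts}$ with
\begin{equation*}
  \Pi_t(B_0-B_\ell)^*\Pi_s = Q_tS_{ts}V_s^*.
\end{equation*}
It is zero for the root, and for children $t'$ of $t$ and $s'$ of $s$ we have
\begin{equation}\label{eq:coupling}
  S_{t's'} = (Q_{t'}^*Q_t)S_{ts}(V_s^*V_{s'}) + (Q_{t'}^*Z_s)(\Psi_s^*V_{s'}).
\end{equation}
We evaluate this for the children of all pairs of neighbours.
By (\ref{eq:Bsparse}), we have $\Pi_tX\Pi_s=Q_tS_{ts}V_s^*$ for admissible blocks.
For neighbouring leaves we only have to add $\Pi_tZ_s\Psi_s^*$.

\emph{Complexity.}
A cluster on level $\ell$ has $n_\ell:=n2^{-d\ell}$ indices.
It requires $\Os(1)$ products and decompositions of matrices with
$\Os(\min\{K,n_\ell\})$ rows and columns.
Summing two geometric series gives
\begin{equation*}
  \sum_{\ell=0}^p\frac{n}{n_\ell}\min\{K,n_\ell\}^3 \leq CnK^2.
\end{equation*}

\emph{Non-symmetric matrices.}
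We give every leaf two copies of its indices and apply the symmetric case to
\begin{align*}
  \mathbf{A} &:= \begin{pmatrix}0&A\\A^*&0\end{pmatrix}, &
  \mathbf{A}^{-1} &= \begin{pmatrix}0&(A^{-1})^*\\A^{-1}&0\end{pmatrix}.
\end{align*}
This is a symmetric $\Hs^2$-matrix of rank $2k$ that satisfies (\ref{eq:setting}) and
$r(\mathbf{A}^{-1},\theta)\leq2r$.
Let $X$ be the lower left block of the result $\mathbf{X}$.
Then $I-AX$ is the upper left block of $I-\mathbf{A}\mathbf{X}$, and restricting the
bases of $\mathbf{X}$ gives an $\Hs^2$-representation of $X$.
\end{proof}

% ============================================================
\section{Optimality}

We can now compare the constructed solver with the best one.

\begin{theorem}[Comparison with all multilevel solvers]
\label{th:optimal}
Let $A$ be an $\Hs^2$-matrix of rank $k$ on the uniform tree in dimension
$d\in\{2,3\}$ with $\|A\|\leq1$ and $\|A^{-1}\|\leq\kappa$.
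Let $\epsilon\in(0,1/2]$, $w\geq k$, and let $\lambda$ and $r$ be given by
(\ref{eq:parameters}).

The matrix $X$ of Theorem~\ref{th:inversion}, evaluated by
Lemma~\ref{le:evaluation}, is a deterministic solver with factor $\epsilon$ for the
Euclidean norm of the residual.
It is set up in $\Os(nK^2)$ operations.
Its rank $K$ and its length $T_X$ satisfy
\begin{align*}
  K &\leq Cw\bigl(\mu_\sigma T(A,\sigma)\bigr)^d, &
  T_X &\leq C\bigl(\mu_\sigma T(A,\sigma)\bigr)^{d/2} &
  &\text{for all } \sigma\in[\epsilon,1/2].
\end{align*}
In particular, for $d=2$ and $\epsilon\leq1/(n\kappa)$ we have
\begin{equation*}
  T_X \sim T(A,\epsilon) \sim \sqrt{1+r/w}
\end{equation*}
with absolute constants.
\end{theorem}
\begin{proof}
We have $\|X\|\leq\kappa\|AX\|\leq2\kappa$.
Lemma~\ref{le:evaluation}, applied to $X/(2\kappa)$ with $c=3$, computes $Xb$ for
$\|b\|\leq1$ with an error of at most $2\kappa2^{-3\lambda}\leq\epsilon/2$.
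Together with $\|I-AX\|\leq\epsilon/2$, this bounds the residual by $\epsilon$.
Since $K=C(k+r)$ and $k\leq w$, we obtain
\begin{equation*}
  T(A,\epsilon) \leq T_X \leq C\sqrt{1+r/w},
\end{equation*}
and Theorem~\ref{th:lower} gives the bounds for $K$ and $T_X$.
If $\epsilon\leq1/(n\kappa)$, we have $\mu_\epsilon\leq3$.
For $d=2$, Theorem~\ref{th:lower} then yields $\sqrt{1+r/w}\leq CT(A,\epsilon)$, which
closes the chain of inequalities.
\end{proof}

Convergence theorems for multigrid methods are usually stated for exact arithmetic.
They can be used directly, without a rounding error analysis.

\begin{corollary}[Linear iterations]
Let $B$ be the matrix of a linear multilevel algorithm of length $T$ with
$\|(I-AB)b\|_*\leq\|b\|_*/2$ for all $b$ in some permitted norm.
Then the algorithm of Theorem~\ref{th:inversion}, which does not know $B$, returns
the rank $\Os(w(\lambda T)^d)$ and takes $\Os(nw^2(\lambda T)^{2d})$ operations.
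\end{corollary}
\begin{proof}
Starting with $x=0$, perform $m:=12\lambda$ steps $x\gets x+B(b-Ax)$.
This is a linear multilevel algorithm of length $\Os(\lambda T)$.
Its matrix $G$ satisfies
\begin{equation*}
  \|A^{-1}-G\| = \|A^{-1}(I-AB)^m\| \leq \kappa^22^{-m} \leq 2^{-10\lambda} \leq \theta.
\end{equation*}
Corollary~\ref{co:products} gives $r\leq Cw(\lambda T)^d$.
\end{proof}

Thus a uniformly convergent V-cycle of bounded length on our tree implies that an
approximate inverse with nested bases of rank $\Os(w\log^d(n\kappa/\epsilon))$ exists
and is found by the algorithm.
For comparison, the regularity argument of \cite[Theorem~2.4]{FAMEPR13a}, which covers
general quasi-uniform meshes, gives blockwise ranks with the exponent $d+1$.

Theorem~\ref{th:optimal} also identifies problems without a short solver.

\begin{example}[Transport]
Let $d=2$, $k=w=1$ and $p\geq2$, and let $A:=(I-S)/2$, where $S$ shifts every
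horizontal grid line by one point to the right.
The inverse forms twice the partial sums along each line, and we can take
$\kappa=2\sqrt n$ and $\epsilon=1/(n\kappa)$.
Each of the $\sqrt n$ lines contributes at most rank one to a farfield block.
For a cluster on level two at the left boundary, $\sqrt n/4$ lines contribute a singular
value of at least two.
Hence $r\sim\sqrt n$ and $T(A,\epsilon)\sim n^{1/4}$, the exponent familiar from the
data movement problems in \cite{MIST87}.
By Theorem~\ref{th:lower}, even a solver with factor $1/2$ needs a length of at least
$n^{1/4}/(C\log n)$, whatever coarse spaces, smoothers or accelerations it uses.
\end{example}

\begin{remark}[Scope]
Optimality refers to the communication steps of the solve phase.
It does not refer to the setup or to the arithmetic work, which is $\Os(nK)$ for one
multiplication by $X$.
If we count simultaneous rounds instead of steps per level, the comparison loses a factor
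of at most $p+1$.
Methods with long sequential dependencies, like W-cycles or lexicographic sweeps, have a
large length even if their operation count is small, and the theorem compares with them
at this length.
For $d=3$ we have not proved optimality, only the bound with the exponent $3/2$.
Finally, the setup is analyzed in exact arithmetic, and the constants arising from
(\ref{eq:induced}) are large.
A practical implementation would have to compress the induced bases, as \cite{BO23} does
for the multiplication.
\end{remark}

In summary, on uniform trees the farfield rank of the inverse governs both the length of
the best multilevel solver and the cost of constructing an $\Hs^2$-inverse from the
matrix.
In two dimensions and at high accuracy, no multilevel method improves on the number of
communication steps of this inverse by more than a constant factor.
Whether an efficiently constructible solver has the same property in three dimensions
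remains open.

% ============================================================
\begin{thebibliography}{99}

\bibitem{AB80}
H.~Abelson.
Lower bounds on information transfer in distributed computations.
\emph{J. ACM}, 27, 1980.

\bibitem{ANLEHAZUGO22}
I.~Anagnostides, C.~Lenzen, B.~Haeupler, G.~Zuzic, and T.~Gouleakis.
Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts.
In \emph{Proc. DISC}, 2022.

\bibitem{BEHA03}
M.~Bebendorf and W.~Hackbusch.
Existence of $\Hs$-matrix approximants to the inverse FE-matrix of elliptic operators
with $L^\infty$-coefficients.
\emph{Numer. Math.}, 95, 2003.

\bibitem{BO10a}
S.~B\"orm.
Approximation of solution operators of elliptic partial differential equations by
$\Hs$- and $\Hs^2$-matrices.
\emph{Numer. Math.}, 115, 2010.

\bibitem{BO10}
S.~B\"orm.
\emph{Efficient Numerical Methods for Non-local Operators}.
EMS Tracts in Mathematics 14, 2010.

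\bibitem{BO23}
S.~B\"orm.
Adaptive fast multiplication of $\Hs^2$-matrices.
arXiv:2309.09061, 2023.

\bibitem{BO24}
S.~B\"orm.
Adaptive multiplication of $\Hs^2$-matrices with block-relative error control.
arXiv:2403.01566, 2024.

\bibitem{BORE14}
S.~B\"orm and K.~Reimer.
Efficient arithmetic operations for rank-structured matrices based on hierarchical
low-rank updates.
arXiv:1402.5056, 2014.

\bibitem{FAMEPR13a}
M.~Faustmann, J.~M. Melenk, and D.~Praetorius.
$\Hs$-matrix approximability of the inverses of FEM matrices.
arXiv:1308.0499, 2013.

\bibitem{FAMEPR13b}
M.~Faustmann, J.~M. Melenk, and D.~Praetorius.
Existence of $\Hs$-matrix approximants to the inverses of BEM matrices: the
simple-layer operator.
arXiv:1311.5028, 2013.

\bibitem{GAMOPEZI24}
J.~C. Garay, H.~Mohr, D.~Peterseim, and C.~Zimmer.
Hierarchical super-localized orthogonal decomposition method.
arXiv:2407.18671, 2024.

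\bibitem{GRRO87}
L.~Greengard and V.~Rokhlin.
A fast algorithm for particle simulations.
\emph{J. Comput. Phys.}, 73, 1987.

\bibitem{HAKHSA00}
W.~Hackbusch, B.~N. Khoromskij, and S.~A. Sauter.
On $\Hs^2$-matrices.
In \emph{Lectures on Applied Mathematics}. Springer, 2000.

\bibitem{HAPE23}
M.~Hauck and D.~Peterseim.
Super-localization of elliptic multiscale problems.
\emph{Math. Comp.}, 92, 2023.

\bibitem{LICHDELI26}
T.~Liang, C.~Chen, J.~Demmel, and Y.~Liu.
Scaling H2 factorization to billion-unknown three-dimensional problems.
arXiv:2610.30131, 2026.

\bibitem{MAJI18}
M.~Ma and D.~Jiao.
Accuracy directly controlled fast direct solution of general $\Hs^2$-matrices and its
application to solving electrodynamic volume integral equations.
\emph{IEEE Trans. Microw. Theory Techn.}, 66, 2018.

\bibitem{MIST87}
R.~Miller and Q.~F. Stout.
Data movement techniques for the pyramid computer.
\emph{SIAM J. Comput.}, 16, 1987.

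\bibitem{MIHODAYI17}
V.~Minden, K.~L. Ho, A.~Damle, and L.~Ying.
A recursive skeletonization factorization based on strong admissibility.
\emph{Multiscale Model. Simul.}, 15, 2017.

\bibitem{OW17}
H.~Owhadi.
Multigrid with rough coefficients and multiresolution operator decomposition from
hierarchical information games.
\emph{SIAM Rev.}, 59, 2017.

\bibitem{SCOW21}
F.~Sch\"afer and H.~Owhadi.
Sparse recovery of elliptic solvers from matrix-vector products.
arXiv:2110.05351, 2021.

\bibitem{TAWH03}
J.~Tausch and J.~White.
Multiscale bases for the sparse representation of boundary integral operators on
complex geometry.
\emph{SIAM J. Sci. Comput.}, 24, 2003.

\bibitem{TSLU87}
J.~N. Tsitsiklis and Z.-Q. Luo.
Communication complexity of convex optimization.
\emph{J. Complexity}, 3, 1987.

\bibitem{YE26}
A.~Yesypenko.
Quasi-optimal randomized recovery of $\Hs^2$ matrices.
arXiv:2610.04574, 2026.

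\end{thebibliography}

\end{document}
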